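\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp moment conditions for the consistency of the Henze--Klar--Meintanis test for multivariate reflected symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine invariant test of Henze, Klar and Meintanis for reflected symmetry about an unknown center is known to be consistent against asymmetric densities on $\R^d$ with finite second moments. We determine how far this assumption can be relaxed. The condition $\BE[\|X\|^2/\log(e+\|X\|)]<\infty$ suffices, and it is best possible among moment conditions that satisfy a mild monotonicity requirement. Under any weaker one, the power against a generic alternative tends to the nominal level along a subsequence, for every value of the tuning parameter. We also find the exact moment condition when the Gaussian weight of the test is replaced with another positive, radially nonincreasing weight. Among all fixed spherically symmetric weight measures with finite mass and second moment, none yields consistency under moments of order $2(d+1)/(d+3)$, whereas each larger order is attained by an explicit weight. Contamination by a Student distribution provides concrete alternatives against which the power converges to the nominal level.
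\end{abstract}

\noindent{\bf Keywords:} Test for reflected symmetry; affine invariance; consistency; infinite variance; weighted $L^2$-statistic

\section{Introduction}

Testing whether a multivariate distribution is symmetric about some point is a classical problem, for which empirical characteristic functions have proved to be a convenient tool, see \cite{heathcote}, \cite{neuhaus}, \cite{hkm} and \cite{chen}. Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) random vectors in $\R^d$, $d\ge1$, with a Lebesgue density $f$. The hypothesis of interest is
\[
H_0:\ X-\mu\overset{\mathcal D}{=}\mu-X\ \text{ for some }\mu\in\R^d,
\]
and we call $f$ {\em asymmetric} if $H_0$ fails.

Henze, Klar and Meintanis \cite{hkm} introduced an affine invariant test of $H_0$, the HKM-test, and proved its consistency against alternatives with $\BE\|X\|^2<\infty$. Henze and Mayer \cite{hm} studied its statistic $T_{n,a}$ under fixed alternatives with finite fourth moments. They showed that $T_{n,a}/n$ converges to a measure of asymmetry $\Delta$ and, building on \cite{beh}, that it is asymptotically normal. We know of no result on the power of the test when the variance is infinite.

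The hypothesis $H_0$ does not involve moments, and there is reason to hope that they can be dispensed with. The BHEP-test for normality uses the same standardization and the same weight function, and Cs\"org\H{o} \cite{csorgo} proved that it is consistent against {\em every} alternative, see also Section 2.1 of \cite{eh}. There is, however, an essential difference. Standardizing by an exploding sample covariance matrix pushes most of the data towards a point or a subspace. Such a configuration is far from normal, but it may be nearly symmetric.

The purpose of this paper is to find out exactly which moment conditions prevent this loss of information. For the HKM-test one can save a logarithm and no more: the sharp condition is
\begin{equation}\label{logcond}
\BE\left[\frac{\|X\|^2}{\log(e+\|X\|)}\right]<\infty .
\end{equation}
Weight functions with heavier tails do better. However, for spherically symmetric weights that have finite mass and second moment and do not depend on $n$, there is a barrier at moments of order
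\begin{equation}\label{pd}
p_d=\frac{2(d+1)}{d+3},
\end{equation}
which can be approached but not attained. Thus no such weight works for all integrable alternatives, and the possible gain over second moments disappears as $d\to\infty$.

Section \ref{sechkm} describes the test. Section \ref{secalt} shows that \eqref{logcond} is sufficient and sharp, and Section \ref{secweight} treats general weights. In Section \ref{secex} we exhibit phase transitions under contamination by a Student distribution. In particular, an arbitrarily small Cauchy contamination hides the asymmetry of the centered exponential distribution from the HKM-test. The proofs are collected in Section \ref{secproofs}.

\section{The HKM-test}\label{sechkm}

Let $n\ge d+1$. Write $\overline X_n$ for the sample mean, $S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$ for the sample covariance matrix, which is almost surely invertible, and $Y_j=S_n^{-1/2}(X_j-\overline X_n)$ for the scaled residuals. The unit matrix is $\Id$, the first unit vector is $e_1$, and $\|\cdot\|$ denotes both the Euclidean norm and the operator norm.

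By a {\em weight} we mean a spherically symmetric Borel measure $W$ on $\R^d$, not depending on $n$, with
\[
W(\{0\})=0,\qquad 0<\int(1+\|t\|^2)\,W(\mathrm dt)<\infty .
\]
Put $m_2=\int\|t\|^2W(\mathrm dt)$, and let $\|\cdot\|_W$ be the norm of $\cL^2=L^2(W)$. Let $U_1,U_2,\ldots$ be i.i.d.\ uniform random signs, independent of the data. With $R_n(t)=n^{-1}\sum_j\cos(t^\top Y_j)$, define
\[
V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\sin(t^\top Y_j),\qquad
V_n^P(t)=\frac1{\sqrt n}\sum_{j=1}^nU_j\big\{\sin(t^\top Y_j)-R_n(t)\,t^\top Y_j\big\},
\]
and $T_n=\|V_n\|_W^2$, $T_n^P=\|V_n^P\|_W^2$. The {\em $W$-test} at nominal level $\alpha\in(0,1)$ rejects $H_0$ if $T_n$ exceeds the $(1-\alpha)$-quantile $c_n(\alpha)$ of the conditional distribution of $T_n^P$ given the data. The HKM-test corresponds to $W(\mathrm dt)=\exp(-a\|t\|^2)\dd t$ with $a>0$, in which case we write $T_{n,a}$ for $T_n$.

A full-rank affine transformation of the data multiplies all $Y_j$ by one orthogonal matrix. Hence spherical symmetry of $W$ makes $T_n$ and $T_n^P$ affine invariant. The condition $m_2<\infty$ takes care of the term of $V_n^P$ that is linear in $t$.

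\begin{proposition}\label{propbasic}
For every weight $W$ we have $c_n(\alpha)\le4m_2/\alpha$. Moreover, $T_n=O_\PP(1)$ under each density that satisfies $H_0$.
\end{proposition}

Thus $T_n\toP\infty$ implies consistency at every level, and such divergence cannot occur under $H_0$, however heavy the tails are. To describe the opposite behavior, let
\[
\widehat p_n=\PP(T_n^P\ge T_n\mid X_1,\ldots,X_n)
\]
be the p-value. We say that the test is {\em blind} to $f$ (along a subsequence) if, under $f$, the distribution of $\widehat p_n$ converges to the uniform distribution on $(0,1)$ (along that subsequence). Since $\{\widehat p_n<\alpha\}\subset\{T_n>c_n(\alpha)\}\subset\{\widehat p_n\le\alpha\}$, the power then tends to $\alpha$ for each $\alpha\in(0,1)$.

\section{Behavior under alternatives with infinite variance}\label{secalt}

A {\em moment function} is a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ such that $\psi(x)/x^2$ is nonincreasing on $(0,\infty)$ and tends to $0$ as $x\to\infty$. Examples are the constant $1$, the functions $1+x^p$ with $0<p<2$, and $1+x^2/\log(e+x)$. Let $\cF_\psi$ be the set of densities with $\BE\psi(\|X\|)<\infty$. It is a complete metric space under the distance $\int\psi(\|x\|)|f(x)-g(x)|\dd x$.

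\begin{theorem}\label{thmgauss}
Let $d\ge1$, and let $\psi$ be a moment function.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{gausscond}
\liminf_{x\to\infty}\frac{\psi(x)\log x}{x^2}>0,
\end{equation}
then $T_{n,a}\toP\infty$ for each $a>0$ and each asymmetric $f\in\cF_\psi$. In particular, the HKM-test is consistent against every asymmetric density that satisfies \eqref{logcond}.
\item[(b)] If \eqref{gausscond} fails, then $\cF_\psi$ contains a dense $G_\delta$-set of asymmetric densities $f$ with the following property: along some subsequence, which depends only on $f$, the HKM-test is blind to $f$ for every $a>0$.
\end{enumerate}
\end{theorem}

Hence there is no intermediate case. Within a moment class, the test is either consistent against all alternatives, or it is consistent only against a set of first category.

The logarithm has a simple explanation. The imaginary part of the characteristic function of an asymmetric density may vanish on a ball of radius $\rho>0$. If $S_n$ is close to $s^2\Id$, standardization moves the evidence of asymmetry to frequencies $\|t\|\ge\rho s$. Its contribution to $T_{n,a}$ is then about $n\exp(-a\rho^2s^2)$, so the critical order of $s^2$ is $\log n$.

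\section{The choice of the weight}\label{secweight}

The last remark suggests putting more mass on high frequencies. For a moment function $\psi$, let
\[
\sigma(x)=\frac{x}{\sqrt{\psi(x)}} .
\]

\begin{theorem}\label{thmcrit}
Let $\psi$ be a moment function, and let $W(\mathrm dt)=w(\|t\|)\dd t$ be a weight, where $w:(0,\infty)\to(0,\infty)$ is nonincreasing. The $W$-test is consistent against every asymmetric $f\in\cF_\psi$ if and only if
\begin{equation}\label{crit}
\liminf_{x\to\infty}\ \psi(x)\,\sigma(x)\,w\big(c\,\sigma(x)\big)>0\quad\text{for some }c>0 .
\end{equation}
More precisely, under \eqref{crit} we have $T_n\toP\infty$ for each such $f$. Otherwise, the test is blind along a subsequence to some such $f$.
\end{theorem}

The next result gives the limit of what can be gained in this way. In part (a), the weight need not be monotone or have a density.

\begin{theorem}\label{thmbarrier}
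Let $p_d$ be as in \eqref{pd}.
\begin{enumerate}
\item[(a)] For every weight $W$ there is an asymmetric density with $\BE\|X\|^{p_d}<\infty$ to which the $W$-test is blind along a subsequence.
\item[(b)] Let $W(\mathrm dt)=(1+\|t\|^2)^{-\gamma/2}\dd t$ with $\gamma>d+2$, and let $0<p<2$. The $W$-test is consistent against every asymmetric density with $\BE\|X\|^p<\infty$ if and only if
\[
p\ge\frac{2(\gamma-1)}{\gamma+1}.
\]
This bound decreases to $p_d$ as $\gamma\downarrow d+2$.
\end{enumerate}
\end{theorem}

The dimension enters because the worst alternatives have heavy tails in one direction only. Standardization then moves the evidence of asymmetry into a tube of bounded width, at a large distance $s$ from the origin. A spherically symmetric weight has mass $o(s^{-2})$ beyond that distance, and only a fraction $O(s^{-(d-1)})$ of this mass lies in the tube.

The Fourier transforms of the weights in (b) are the Mat\'ern kernels. For $\gamma=d+3$, the statistic $T_n$ is a constant multiple of
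\[
\frac1n\sum_{i,j=1}^n\Big[(1+\|Y_i-Y_j\|)e^{-\|Y_i-Y_j\|}-(1+\|Y_i+Y_j\|)e^{-\|Y_i+Y_j\|}\Big].
\]
It is as easy to compute as $T_{n,a}$, and moments of order $2(d+2)/(d+4)$ suffice for consistency. We make no claim about weights that vary with $n$, or about other ways of standardizing the data.

\section{Examples}\label{secex}

We now give explicit alternatives to which the HKM-test is blind along the full sequence. Let $h_\nu$ be the $d$-variate Student density, which is proportional to $(1+\|x\|^2/\nu)^{-(d+\nu)/2}$. Consider
\begin{equation}\label{mix}
f=(1-\varepsilon)g+\varepsilon h_\nu,\qquad0<\varepsilon<1,
\end{equation}
where $g$ is an asymmetric density with mean $0$ and finite fourth moments. Write
\[
J_g(u)=\int\sin(u^\top x)g(x)\dd x
\]
for the sine transform of $g$, and likewise $J_Z(u)=\BE\sin(u^\top Z)$ for a random vector $Z$.

If a characteristic function $\varphi$ is such that $e^{-\ii u^\top m}\varphi(u)$ is real near $0$, then $\operatorname{Im}\varphi(u)=(1+o(1))\sin(u^\top m)$ as $u\to0$. Therefore
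\begin{equation}\label{center}
e^{-\ii u^\top m}\varphi(u)\text{ real near }0\ \text{ and }\ \operatorname{Im}\varphi(u)=o(\|u\|)\quad\Longrightarrow\quad m=0 .
\end{equation}
Since $J_f=(1-\varepsilon)J_g$ is $o(\|u\|)$ but not identically zero, the density \eqref{mix} is asymmetric.

\begin{theorem}\label{thmstable}
Let $a>0$, and let $f$ be given by \eqref{mix} with $0<\nu<2$. Suppose that $q\ge3$ is the smallest odd integer for which $u\mapsto\int(u^\top x)^qg(x)\dd x$ does not vanish identically, and that $g$ has finite moments of order $q+1$.
\begin{enumerate}
\item[(a)] If $\nu>2q/(q+1)$, the HKM-test is consistent against $f$.
\item[(b)] If $\nu<2q/(q+1)$, the HKM-test is blind to $f$.
\end{enumerate}
\end{theorem}

The centered exponential distribution and the two normal mixtures used in the simulations of \cite{hm} have nonzero third moments. For them the critical value is $\nu=3/2$, whatever $a$ and $\varepsilon$ may be. As $q$ grows, the critical value tends to $2$. The case $\nu=2$ barely violates \eqref{logcond}, and there the tuning parameter becomes decisive.

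\begin{theorem}\label{thmt2}
Let $a>0$, let $f$ be given by \eqref{mix} with $\nu=2$, and put $\rho=\inf\{\|u\|:J_g(u)\ne0\}$.
\begin{enumerate}
\item[(a)] If $a\varepsilon\rho^2<1$, the HKM-test is consistent against $f$, and
\[
\frac{\log T_{n,a}}{\log n}\toP1-a\varepsilon\rho^2 .
\]
\item[(b)] If $a\varepsilon\rho^2>1$, the HKM-test is blind to $f$.
\end{enumerate}
\end{theorem}

To obtain $\rho>0$, we use the classical device of characteristic functions with bounded support (see Section XV.2 of \cite{feller}), together with sine-skewing as in circular statistics (see \cite{ley}). Let $g_*$ be the density proportional to $\prod_{i=1}^d(\sin x_i/x_i)^6$. Its characteristic function $\varphi_*$ is positive on $(-6,6)^d$ and zero elsewhere. The density
\begin{equation}\label{gnull}
g_0(x)=g_*(x)\big(1+\sin(8x_1)\big)
\end{equation}
has finite fourth moments and $J_{g_0}(u)=\frac12\{\varphi_*(u-8e_1)-\varphi_*(u+8e_1)\}$. Thus it has mean $0$, it is asymmetric by \eqref{center}, and $\rho=2$. The HKM-test is consistent against $(g_0+h_2)/2$ if $a<1/2$, and it is blind to this density if $a>1/2$.

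\section{Proofs}\label{secproofs}

Throughout, $C$ denotes a finite constant that may change from line to line. For random functions, $o_\PP(1)$ and $O_\PP(1)$ refer to the norm $\|\cdot\|_W$. Notice that a moment function is continuous on $(0,\infty)$ and satisfies $\psi(2x)\le4\psi(x)$ and $\psi(x)\le\psi(1)(1+x^2)$. The function $\sigma$ is nondecreasing and tends to infinity.

\bigskip
{\sc Proof of Proposition \ref{propbasic}.} Since $n^{-1}\sum_j(t^\top Y_j)^2=\|t\|^2$ and $|\sin y-R_n(t)y|\le2|y|$, the conditional expectation of $T_n^P$ is at most $4m_2$. Markov's inequality gives the first assertion.

Under $H_0$ we may take $\mu=0$. By affine invariance, we may compute $T_n$ from $Z_j=(n^{-1}\sum_iX_iX_i^\top)^{-1/2}X_j$, $j=1,\ldots,n$. The joint distribution of these vectors is invariant under sign changes, and $n^{-1}\sum_jZ_jZ_j^\top=\Id$. Hence
\[
n\BE\|\overline Z_n\|^2=d,\qquad \BE\Big\|\frac1{\sqrt n}\sum_j\sin(\bullet^\top Z_j)\Big\|_W^2\le W(\R^d).
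\]
With $B=(\Id-\overline Z_n\overline Z_n^\top)^{-1/2}$, the scaled residuals $Y_j=B(Z_j-\overline Z_n)$ satisfy
\[
\frac1{\sqrt n}\sum_j\|Y_j-Z_j\|\le\sqrt{nd}\,\|B-\Id\|+\sqrt n\,\|B\overline Z_n\|=O_\PP(1).
\]
Since the sine is Lipschitz and $m_2<\infty$, the second assertion follows. \qed

\subsection{A lower bound for the statistic}

Let $\varphi$ be the characteristic function of $X$, let $s_n^2$ be the largest eigenvalue of $S_n$, and put
\[
H(r)=\inf_{m\in\R^d}\int_{\|u\|\le r}\Big(\operatorname{Im}\big(e^{-\ii u^\top m}\varphi(u)\big)\Big)^2\dd u,\qquad r>0.
\]

\begin{lemma}\label{lemlower}
(a) If $H(r)=0$, then $e^{-\ii u^\top m}\varphi(u)$ is real on $\{\|u\|\le r\}$ for some $m$. If $f$ is asymmetric, then $H(r)>0$ for some $r$.

(b) Let $W$ be as in Theorem \ref{thmcrit}, and let $H(r)>0$. There is a $\kappa>0$ such that, with probability tending to one,
\[
s_n\ge\kappa\quad\text{and}\quad T_n\ge\kappa\,n\,s_n\,w(rs_n).
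\]
\end{lemma}

{\sc Proof.} (a) The integral defining $H(r)$ is continuous in $m$. By the identity $2(\operatorname{Im}z)^2=|z|^2-\operatorname{Re}z^2$ and the Riemann--Lebesgue lemma, it tends to $\frac12\int_{\|u\|\le r}|\varphi|^2>0$ as $\|m\|\to\infty$. Thus an infimum equal to $0$ is attained, at $m_r$ (say). If $H(r)=0$ for all $r$, then \eqref{center}, applied to $X-m_1$, shows that $m_r=m_1$ for all $r$. Then $X-m_1$ has a real characteristic function, and $H_0$ holds.

(b) Choose a ball $A$ with $\PP(X\in A)>0$. In the representation
\[
S_n=\frac1{2n^2}\sum_{i,j}(X_i-X_j)(X_i-X_j)^\top,
\]
retain only the pairs with $X_i,X_j\in A$. The resulting matrix is a lower bound for $S_n$, and it converges almost surely to the positive definite matrix $\PP(X\in A)^2\operatorname{Cov}(X\mid X\in A)$. So there is a $\kappa_0>0$ such that, with probability tending to one, all eigenvalues of $S_n^{1/2}$ are at least $\kappa_0$. In that case $\det S_n^{1/2}\ge\kappa_0^{d-1}s_n$.

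Let $\varphi_n$ be the empirical characteristic function of $X_1,\ldots,X_n$. The substitution $t=S_n^{1/2}u$ and the monotonicity of $w$ give
\[
T_n\ge n\det\big(S_n^{1/2}\big)\,w(rs_n)\int_{\|u\|\le r}\Big(\operatorname{Im}\big(e^{-\ii u^\top\overline X_n}\varphi_n(u)\big)\Big)^2\dd u .
\]
Since $\BE\int_{\|u\|\le r}|\varphi_n-\varphi|^2=O(1/n)$, the last integral exceeds $H(r)/2$ with probability tending to one. \qed

\bigskip
{\sc Proof of Theorem \ref{thmcrit}, sufficiency.} Choose $b,c,x_0>0$ such that $\psi(x)\sigma(x)w(c\sigma(x))\ge b$ for $x\ge x_0$. Since $w$ is nonincreasing and $W$ is finite, $yw(y)\to0$ as $y\to\infty$. Hence $\psi$ is unbounded. Fix $\beta>0$ and, for large $n$, choose $x_n$ with $\psi(x_n)=\beta n$. Then $x_n\to\infty$, and dominated convergence yields
\begin{gather*}
n\PP(\|X\|>x_n)\le\beta^{-1}\BE\big[\psi(\|X\|)\I\{\|X\|>x_n\}\big]\to0,\\
\frac{\BE[\|X\|^2\I\{\|X\|\le x_n\}]}{\sigma(x_n)^2}
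=\BE\left[\psi(\|X\|)\frac{\sigma(\|X\|)^2}{\sigma(x_n)^2}\I\{\|X\|\le x_n\}\right]\to0 .
\end{gather*}
Because $s_n^2\le n^{-1}\sum_j\|X_j\|^2$, it follows that $s_n=o_\PP(\sigma(x_n))$.

Take $r$ and $\kappa$ from Lemma \ref{lemlower}; they do not depend on $\beta$. With probability tending to one, the conclusions of that lemma hold and $rs_n\le c\sigma(x_n)$. On this event there are two cases. If $rs_n<c\sigma(x_0)$, then $T_n\ge\kappa^2n\,w(c\sigma(x_0))$. Otherwise $rs_n=c\sigma(x)$ for some $x\in[x_0,x_n]$, and
\[
T_n\ge\frac{\kappa ncb}{r\psi(x)}\ge\frac{\kappa cb}{r\beta}.
\]
As $\beta$ was arbitrary, $T_n\toP\infty$. \qed

\bigskip
{\sc Proof of Theorem \ref{thmgauss}(a).} Under \eqref{gausscond} we have $1\le\sigma(x)^2\le C\log x$ and $\psi(x)\ge x$ for large $x$. Thus $\psi(x)\sigma(x)\exp(-ac^2\sigma(x)^2)\ge x^{1-ac^2C}$, and \eqref{crit} holds for small $c$. \qed

\subsection{Conditions for blindness}

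In this subsection, $n$ may run through a subsequence. Put $U_j^{(0)}=1$ and $T_n^{(0)}=T_n$. Let $T_n^{(1)},T_n^{(2)},\ldots$ be the versions of $T_n^P$ obtained from independent sign sequences $(U_j^{(1)}),(U_j^{(2)}),\ldots$. The use of such copies goes back to Hoeffding \cite{hoeffding}. See \cite{cg} for asymptotically uniform p-values when the resampling distribution has a random limit.

\begin{lemma}\label{lemexch}
Suppose that, for each $M\ge1$, the vector $(T_n^{(0)},\ldots,T_n^{(M)})$ converges in distribution to an exchangeable vector with almost surely distinct components. Then $\widehat p_n$ is asymptotically uniform on $(0,1)$.
\end{lemma}

{\sc Proof.} We have $\BE\widehat p_n^{\,M}=\PP(T_n^{(l)}\ge T_n^{(0)},\ l=1,\ldots,M)\to1/(M+1)$, and the method of moments applies. \qed

\bigskip
Now let the test be computed from i.i.d.\ copies $Z_1,\ldots,Z_n$ of a vector $Z$ whose density may depend on $n$. Let $B_n$ be the inverse square root of their sample covariance matrix, and put $\xi_n=\sqrt nB_n\overline Z_n$,
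\[
G_n(u)=\frac1{\sqrt n}\sum_{j=1}^n\big(\sin(u^\top Z_j)-J_Z(u)\big),\qquad
\widetilde R_n(u)=\frac1n\sum_{j=1}^n\cos(u^\top Z_j).
\]

\begin{lemma}\label{lemexp}
If $\xi_n=O_\PP(1)$, then
\begin{equation}\label{expansion}
V_n(t)=\sqrt nJ_Z(B_nt)+G_n(B_nt)-\widetilde R_n(B_nt)\,t^\top\xi_n+o_\PP(1).
\end{equation}
Moreover, for any random vector $Z$, with or without a density, any $t\in\R^d$ and any $r>0$,
\begin{equation}\label{maximal}
\BE\sup_{\|u-t\|\le r}|G_n(u)-G_n(t)|^2\le16r^2\,\BE\|Z\|^2 .
\end{equation}
\end{lemma}

{\sc Proof.} We have $t^\top Y_j=(B_nt)^\top Z_j-t^\top\xi_n/\sqrt n$ and $|\sin(x-y)-\sin x+y\cos x|\le\min(2|y|,y^2)$. So the remainder in \eqref{expansion} is at most
\[
\min\big(2\|t\|\|\xi_n\|,\ \|t\|^2\|\xi_n\|^2/\sqrt n\big),
\]
which is $o_\PP(1)$ by dominated convergence.

The contraction inequality (Theorem 4.12 of \cite{lt}) states that, for bounded $A\subset\R^n$ and $1$-Lipschitz functions $\phi_j$ with $\phi_j(0)=0$,
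\[
\BE\sup_{y\in A}\Big|\sum_jU_j\phi_j(y_j)\Big|^2\le4\,\BE\sup_{y\in A}\Big|\sum_jU_jy_j\Big|^2 .
\]
We symmetrize, at the cost of a factor $4$, and apply this conditionally on the $Z_j$, with $\phi_j(y)=\sin(t^\top Z_j+y)-\sin(t^\top Z_j)$ and $y_j=(u-t)^\top Z_j$. The left-hand side of \eqref{maximal} is then at most $16r^2\BE\|n^{-1/2}\sum_jU_jZ_j\|^2=16r^2\BE\|Z\|^2$. \qed

\bigskip
For $0<\delta\le1/2$, put
\[
\Lambda_n(Z,W,\delta)=n\sup_{\|B-\Id\|\le\delta}\int J_Z(Bt)^2\,W(\mathrm dt).
\]

\begin{lemma}\label{lemblind}
Let $D=0$ or $D=\Id-e_1e_1^\top$. Suppose that
\begin{equation}\label{array}
\BE Z=0,\qquad\BE ZZ^\top=\Id,\qquad\BE\|Z\|^4=o(n),\qquad Z\toD\mathrm N(0,D).
\end{equation}
Then $B_n\toP\Id$ and, for each fixed $\delta$,
\begin{equation}\label{upper}
\sqrt{T_n}\le\sqrt{\Lambda_n(Z,W,\delta)}+O_\PP(1).
\end{equation}
If $\Lambda_n(Z,W,\delta)\to0$ for some $\delta$, then $\widehat p_n$ is asymptotically uniform on $(0,1)$.
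\end{lemma}

{\sc Proof.} Chebyshev's inequality gives $\sqrt n\,\overline Z_n=O_\PP(1)$ and $n^{-1}\sum_jZ_jZ_j^\top\toP\Id$. Hence
\begin{equation}\label{resid}
B_n\toP\Id,\qquad\xi_n=\sqrt n\,\overline Z_n+o_\PP(1),\qquad\frac1n\sum_j\|Y_j-Z_j\|^2\toP0 .
\end{equation}
Put $R(t)=\exp(-t^\top Dt/2)$. For each $t$ we have $\widetilde R_n(t)\toP R(t)$. By \eqref{resid}, $\widetilde R_n(B_nt)$ and $R_n(t)$ have the same limit. Dominated convergence shows that the functions $\|t\|(\widetilde R_n(B_nt)-R(t))$ and $\|t\|(R_n(t)-R(t))$ are $o_\PP(1)$ in $\cL^2$.

Choose $\delta_n\to0$ with $\PP(\|B_n-\Id\|>\delta_n)\to0$. Taking $r=\delta_n\|t\|$ in \eqref{maximal} and integrating, we get $G_n(B_n\bullet)-G_n=o_\PP(1)$. Thus \eqref{expansion} becomes
\begin{equation}\label{linear}
V_n=\sqrt nJ_Z(B_n\bullet)+\frac1{\sqrt n}\sum_j\eta_j+o_\PP(1),
\end{equation}
where $\eta_j(t)=\sin(t^\top Z_j)-J_Z(t)-R(t)t^\top Z_j$. The $\eta_j$ are i.i.d.\ and centered, and $\|\eta_j\|_W\le C(1+\|Z_j\|)$. This proves \eqref{upper}.

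Now suppose that $\Lambda_n(Z,W,\delta)\to0$. Then the first term in \eqref{linear} is $o_\PP(1)$, and $\|J_Z\|_W\to0$. Furthermore,
\begin{multline*}
\big|\sin(t^\top Y_j)-R_n(t)t^\top Y_j-\eta_j(t)\big|\\
\le2\|t\|\|Y_j-Z_j\|+\|t\|\,|R_n(t)-R(t)|\,\|Z_j\|+|J_Z(t)| .
\end{multline*}
Taking second moments with respect to the signs, we obtain $V_n^P=n^{-1/2}\sum_jU_j\eta_j+o_\PP(1)$.

It remains to find the joint limit of the sums $n^{-1/2}\sum_jU_j^{(l)}\eta_j$, $l=0,\ldots,M$. They are uncorrelated and have the covariance of $\eta_1$. Let $N$ and $N'$ be independent with distributions $\mathrm N(0,D)$ and $\mathrm N(0,\Id-D)$, and put
\[
\eta_\infty(t)=\sin(t^\top N)-R(t)\,t^\top(N+N').
\]
By \eqref{array} and uniform integrability of $\|Z\|$, we have $\BE[\eta_1(s)\eta_1(t)]\to\BE[\eta_\infty(s)\eta_\infty(t)]$ for all $s,t$. These kernels are bounded by $(2+\|s\|)(2+\|t\|)$. So, for an orthonormal basis $(v_i)$ of $\cL^2$, the covariances of the coordinates $\langle\eta_1,v_i\rangle$ converge to those of $\langle\eta_\infty,v_i\rangle$, and $\BE\|\eta_1\|_W^2\to\BE\|\eta_\infty\|_W^2$. It follows that
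\[
\lim_{k\to\infty}\limsup_{n\to\infty}\sum_{i>k}\BE\langle\eta_1,v_i\rangle^2=0 .
\]
Since $\BE\|\eta_1\|_W^4=o(n)$, Lyapunov's theorem applies to any finite set of coordinates. Consequently, the $M+1$ sums converge jointly in $\cL^2$ to independent centered Gaussian elements with the covariance of $\eta_\infty$. This covariance is nonzero, because
\[
\BE\|\eta_\infty\|_W^2\ge\int R(t)^2t_1^2\,W(\mathrm dt)>0 .
\]
The squared norm of each limit is thus a nontrivial weighted sum of independent $\chi_1^2$-variables, and so it has a continuous distribution. Lemma \ref{lemexch} completes the proof. \qed

\subsection{Construction of the alternatives}

We use a category argument, a way of proving generic inconsistency that is familiar from Freedman \cite{freedman}. Let $\cG$ be the set of densities $g$ with finite fourth moments for which there are $0<\rho<\rho'<\infty$ such that, with $\mu$ denoting the mean of $g$,
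\begin{equation}\label{gap}
\int\sin\big(u^\top(x-\mu)\big)g(x)\dd x=0\quad\text{unless }\rho\le\|u\|\le\rho' .
\end{equation}

\begin{lemma}\label{lemdense}
For every moment function $\psi$, the set $\cG$ is dense in $\cF_\psi$, and the asymmetric densities form an open dense subset of $\cF_\psi$.
\end{lemma}

{\sc Proof.} Densities with bounded support are dense in $\cF_\psi$. So it suffices to approximate such a density $f$ in the norm $\int(1+\|x\|^2)|\cdot|\dd x$. After a translation, we may assume that $f$ has mean $0$.

Let $\chi$ be a real even Schwartz function whose Fourier transform has compact support and equals $1$ on the unit ball. For $0<\delta\le1$, put $\chi_\delta(x)=\delta^d\chi(\delta x)$. Let $f^-(x)=(f(x)-f(-x))/2$ be the odd part of $f$, and consider the odd function
\[
r_\delta(x)=(f^-*\chi_\delta)(x)=\frac12\int\big(\chi_\delta(x-y)-\chi_\delta(x+y)\big)f(y)\dd y .
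\]
In the Taylor expansion of the bracket with respect to $y$, the terms of order $0$ and $2$ cancel, and the linear term integrates to zero. Hence
\[
|r_\delta(x)|\le C\delta^{d+3}(1+\delta\|x\|)^{-d-5},\qquad\int(1+\|x\|^2)|r_\delta(x)|\dd x=O(\delta).
\]
Therefore
\[
g_\delta=\frac{f-r_\delta+|r_\delta|}{1+\int|r_\delta|}
\]
is a density with finite fourth moments, and $g_\delta\to f$ as $\delta\to0$. Since $|r_\delta|$ is even, the odd part of $g_\delta$ is a multiple of $f^--f^-*\chi_\delta$. Thus $J_{g_\delta}(u)=0$ for $\|u\|\le\delta$, and in particular $g_\delta$ has mean $0$.

Now convolve $g_\delta$ with the even density proportional to $\chi(Lx)^2$. This multiplies the sine transform by a real function with compact support, so the result lies in $\cG$. It converges to $g_\delta$ in the above norm as $L\to\infty$. This proves the first assertion.

Suppose next that $f_i$ is symmetric about $\mu_i$ and that $f_i\to f$ in $L^1$. Some ball has $f_i$-mass greater than $1/2$ for all large $i$. It meets its reflection about $\mu_i$ and hence contains $\mu_i$. Passing to the limit in the characteristic functions shows that $f$ is symmetric about any limit point of $(\mu_i)$. So the symmetric densities form a closed set. Finally, if $f$ is symmetric about $\mu$ and $g_0$ is as in \eqref{gnull}, then $(1-\varepsilon)f+\varepsilon g_0(\bullet-\mu)$ is asymmetric for each $\varepsilon\in(0,1)$, by \eqref{center}. \qed

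\bigskip
Fix $D$ as in Lemma \ref{lemblind} and a sequence of weights $W_1,W_2,\ldots$. Call a density {\em $(n,k)$-masked} if a vector with this density has a full-rank affine image $Z$ such that $\BE Z=0$, $\BE ZZ^\top=\Id$ and
\begin{equation}\label{masked}
\BE\|Z\|^4\le\frac nk,\qquad d_{\rm P}\big(\PP^Z,\mathrm N(0,D)\big)\le\frac1k,\qquad\Lambda_n\Big(Z,W_k,\frac12\Big)\le\frac1k .
\end{equation}
Here, $d_{\rm P}$ is the Prokhorov distance. Let $\cO_k$ be the set of densities $f$ on $\R^d$ for which there are an $n\ge k$ and an $(n,k)$-masked density $f'$ with $n\int|f-f'|<1/k$. This set is open with respect to the $L^1$-distance.

\begin{lemma}\label{lemgdelta}
If $f\in\bigcap_k\cO_k$, there is a subsequence along which the $W$-test is blind to $f$ for every weight $W$ that satisfies $W\le W_k$ for all large $k$.
\end{lemma}

{\sc Proof.} Choose $n_k$ and $f'_k$ as in the definition of $\cO_k$, and pass to a subsequence on which $n_k$ increases. By affine invariance and Lemma \ref{lemblind}, the p-value computed from $n_k$ observations with density $f'_k$ is asymptotically uniform. The total variation distance between this sample and a sample of size $n_k$ from $f$ is at most $1/k$. \qed

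\bigskip
{\sc Proof of Theorem \ref{thmgauss}(b).} Take $D=0$ and $W_k(\mathrm dt)=\exp(-\|t\|^2/k)\dd t$. By Baire's theorem and Lemmas \ref{lemdense} and \ref{lemgdelta}, it suffices to show that, for fixed $k$, each $g\in\cG$ is a limit in $\cF_\psi$ of elements of $\cO_k$. Let $\mu$ and $\rho$ be as in \eqref{gap}.

Since \eqref{gausscond} fails, there are $x_i\to\infty$ with $\theta_i:=(\psi(x_i)\log x_i)^{1/2}/x_i\to0$. For large $i$, put
\[
\varepsilon_i=\frac{\theta_i}{\psi(x_i)},\qquad n_i=\lceil x_i^2\rceil,\qquad v_i=\frac{\varepsilon_ix_i^2}{d+2}=\frac{\log x_i}{(d+2)\theta_i}.
\]
Then $\varepsilon_i\to0$ and $v_i/\log n_i\to\infty$. Let $f_i$ be the mixture, with weights $1-\varepsilon_i$ and $\varepsilon_i$, of $g$ and the uniform density on the ball with center $\mu$ and radius $x_i$. For large $i$, its distance to $g$ in $\cF_\psi$ is at most $\varepsilon_i(C+\psi(2x_i))=O(\theta_i)$.

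The density $f_i$ has mean $\mu$, and the eigenvalues of its covariance matrix $\Sigma_i$ are at least $v_i$. Let $X'$ have density $f_i$, and put $Z=\Sigma_i^{-1/2}(X'-\mu)$. Then $Z\toP0$ as $i\to\infty$, and
\[
\BE\|Z\|^4\le\frac{C+\varepsilon_ix_i^4}{v_i^2}=\frac{C+(d+2)v_ix_i^2}{v_i^2}=o(n_i).
\]
The uniform component does not contribute to $J_Z$. By \eqref{gap}, we therefore have $J_Z(Bt)=0$ whenever $\|B\|\le2$ and $\|t\|<\rho\sqrt{v_i}/2$. Thus
\[
\Lambda_{n_i}\Big(Z,W_k,\frac12\Big)\le n_i\int_{\|t\|\ge\rho\sqrt{v_i}/2}e^{-\|t\|^2/k}\dd t
\le(2\pi k)^{d/2}\,n_i\exp\Big(-\frac{\rho^2v_i}{8k}\Big)\to0 .
\]
Hence, for large $i$, the density $f_i$ is $(n_i,k)$-masked and belongs to $\cO_k$. \qed

\bigskip
{\sc Proof of Theorem \ref{thmcrit}, necessity, and of Theorem \ref{thmbarrier}.} We treat two cases together:
\begin{enumerate}
\item[(A)] $W$ and $\psi$ are as in Theorem \ref{thmcrit}, and \eqref{crit} fails;
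\item[(B)] $W$ is an arbitrary weight, and $\psi(x)=1+x^{p_d}$.
\end{enumerate}
Take $D=\Id-e_1e_1^\top$ and $W_k=W$. Let $\cF^1_\psi$ and $\cG^1$ be the univariate versions of $\cF_\psi$ and $\cG$. For $f\in\cF_\psi^1$, let $f^\otimes$ be the product of $f$ and $d-1$ standard normal densities. Since $\psi(x+y)\le4\psi(x)+4\psi(y)$, we have $f^\otimes\in\cF_\psi$. If $f$ is asymmetric, so is $f^\otimes$. The map $f\mapsto f^\otimes$ preserves $L^1$-distances, so the sets $\cO_k^1=\{f\in\cF^1_\psi:f^\otimes\in\cO_k\}$ are open. As before, it suffices to approximate a given $g\in\cG^1$ by elements of $\cO^1_k$, for fixed $k$.

Let $\mu,\rho,\rho'$ be as in \eqref{gap}. Fix $\theta\in(0,1/k)$ and $K=(20+2d^2)k$. For $x>0$, put
\[
\varepsilon=\frac{\theta}{\psi(x)},\qquad n=\Big\lceil\frac K\varepsilon\Big\rceil,\qquad
f_x=(1-\varepsilon)g+\frac{\varepsilon}{2x}\I_{[\mu-x,\mu+x]} .
\]
Then $K\le n\le2K\psi(x)/\theta$. For large $x$, the distance between $f_x$ and $g$ is at most $\theta(4+\int\psi(|y|)g(y)\dd y)$, which is as small as we please if $\theta$ is small. The variance $s^2$ of $f_x$ equals $\theta\sigma(x)^2/3$ plus a bounded nonnegative term. Hence, for large $x$,
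\begin{equation}\label{sbounds}
\sqrt{\theta/3}\;\sigma(x)\le s\le\sigma(x).
\end{equation}
Let $Z$ arise from a vector with density $f_x^\otimes$ by standardizing the first coordinate. For large $x$,
\[
\BE(e_1^\top Z)^4\le\frac C{s^4}+\frac{\varepsilon x^4}{(\varepsilon x^2/3)^2}\le\frac{10}\varepsilon,\qquad
\BE\|Z\|^4\le\frac{20}\varepsilon+2d^2\le\frac nk .
\]
Since $\varepsilon\le\theta$ and $s\to\infty$, we also have $d_{\rm P}(\PP^Z,\mathrm N(0,D))\le\theta+o(1)$ as $x\to\infty$. It remains to verify the last condition in \eqref{masked} for some arbitrarily large $x$. In what follows, constants may depend on $g,\theta,k$ and $d$, but not on $x$ or $B$.

By independence and \eqref{gap},
\begin{equation}\label{tube}
J_Z(u)^2\le\I\{\rho s\le|u_1|\le\rho's\}\exp(-\|Du\|^2).
\end{equation}
Let $\|B-\Id\|\le1/2$. Then $J_Z(Bt)\ne0$ implies $\|t\|\ge\rho s/2$.

In case (A), we bound the weight function by $w(\rho s/2)$ and substitute $u=Bt$. Since $|\det B|\ge2^{-d}$, \eqref{sbounds} and \eqref{tube} give
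\[
\Lambda_n\Big(Z,W,\frac12\Big)\le Cn\,s\,w(\rho s/2)\le C\psi(x)\sigma(x)\,w\big(c\sigma(x)\big),\qquad c=\frac\rho2\sqrt{\frac\theta3}.
\]
As \eqref{crit} fails, the right-hand side has lower limit $0$ as $x\to\infty$.

In case (B), let $\ell$ be the line spanned by $B^{-1}e_1$. Then
\[
\|DBt\|=\min_{\lambda\in\R}\|Bt-\lambda e_1\|\ge\tfrac12\operatorname{dist}(t,\ell).
\]
The average of $\exp(-\operatorname{dist}(t,\ell)^2/4)$ over the sphere $\{\|t\|=r\}$ is at most $Cr^{-(d-1)}$. This is trivial if $d=1$. If $d\ge2$, the average equals
\[
C\int_0^{\pi/2}e^{-r^2\sin^2\vartheta/4}\sin^{d-2}\vartheta\dd\vartheta\le C\int_0^\infty e^{-r^2\vartheta^2/\pi^2}\vartheta^{d-2}\dd\vartheta ,
\]
and the bound follows by scaling. Now $W$ is a mixture of uniform distributions on spheres, and $m_2<\infty$. Hence
\[
\Lambda_n\Big(Z,W,\frac12\Big)\le Cn\,s^{-(d-1)}\,W(\{\|t\|\ge\rho s/2\})=o\big(\psi(x)\sigma(x)^{-(d+1)}\big).
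\]
Since $\sigma(x)^{d+1}\sim x^{(1-p_d/2)(d+1)}=x^{p_d}\sim\psi(x)$, this tends to $0$.

In both cases we have shown that $f_x\in\cO^1_k$ for some arbitrarily large $x$. This completes the proofs of Theorem \ref{thmcrit} and Theorem \ref{thmbarrier}(a). For Theorem \ref{thmbarrier}(b), apply Theorem \ref{thmcrit} with $\psi(x)=1+x^p$. The expression in \eqref{crit} is of exact order $x^{p-(\gamma-1)(1-p/2)}$, and the exponent is nonnegative if and only if $p\ge2(\gamma-1)/(\gamma+1)$. \qed

\subsection{Contamination by a Student distribution}

In this subsection, $W(\mathrm dt)=\exp(-a\|t\|^2)\dd t$.

\bigskip
{\sc Proof of Theorem \ref{thmstable}.} {\em Step 1: the limit of the sample moments.} We use the Poisson series for self-normalized sums, see \cite{lwz}. Put
\[
\zeta_j=n^{-1/\nu}X_j,\qquad A_{n,l}=\sum_jU_j^{(l)}\zeta_j,\qquad\Gamma_n=\sum_j\zeta_j\zeta_j^\top .
\]
For each $\tau>0$, the measure $n\PP(\zeta_1\in\cdot)$ converges in total variation on $\{\|x\|>\tau\}$ to $c\|x\|^{-d-\nu}\dd x$, for some $c>0$. So the $\zeta_j$ in this region converge in distribution to the points there of a Poisson process with this intensity. Let $P_1,P_2,\ldots$ be all the points of that process, ordered by decreasing norm. Since $h_\nu$ is even, and $g$ has mean $0$ and finite variance,
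\begin{equation}\label{small}
\begin{split}
n\BE\big[\|\zeta_1\|^2\I\{\|\zeta_1\|\le\tau\}\big]&\le C\big(\tau^{2-\nu}+n^{1-2/\nu}\big),\\
n\big\|\BE\big[\zeta_1\I\{\|\zeta_1\|\le\tau\}\big]\big\|&\le Cn^{1-2/\nu}/\tau .
\end{split}
\end{equation}
Letting first $n\to\infty$ and then $\tau\to0$, we obtain
\begin{equation}\label{poisson}
(A_{n,0},\ldots,A_{n,M},\Gamma_n)\toD(A_0,\ldots,A_M,\Gamma),
\end{equation}
where $A_l=\sum_iU_i^{(l)}P_i$, and $\Gamma=\sum_iP_iP_i^\top$ is almost surely positive definite.

Put $Q_l=A_l^\top\Gamma^{-1}A_l$. Multiplying the $P_i$ by further independent signs does not change their joint distribution, and so $(Q_0,\ldots,Q_M)$ is exchangeable.

To exclude ties, split the points according to $U_i^{(1)}=\pm1$ into two independent Poisson processes, with sums $A_+$ and $A_-$. Then $Q_0-Q_1=4A_+^\top\Gamma^{-1}A_-$. In each of the two processes, the point of largest norm has a conditional density given all the other points. In particular, $A_-\ne0$ almost surely. As a function of the largest point $x$ of the first process, $A_+^\top\Gamma^{-1}A_-$ has the form
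\[
(A'+x)^\top(\Gamma'+xx^\top)^{-1}A_-,
\]
where $\Gamma'$ is positive definite. This is a rational function of $x\in\R^d$ with gradient $(\Gamma')^{-1}A_-\ne0$ at the origin. It thus vanishes only on a Lebesgue null set, and $\PP(Q_0=Q_1)=0$.

{\em Step 2: the two processes.} Compute the test from $Z_j=\sqrt n\,\zeta_j=X_j/b_n$, where $b_n=n^{1/\nu-1/2}\to\infty$. Their sample covariance matrix is $\Gamma_n-A_{n,0}A_{n,0}^\top/n$. So $B_n\toD\Gamma^{-1/2}$ jointly with \eqref{poisson}, and $\xi_n=B_nA_{n,0}=O_\PP(1)$. Since $Z_1\toP0$, we have $n^{-1}\sum_j\min(1,\|Z_j\|)\toP0$, and the same holds with $B_nZ_j$ or $Y_j$ in place of $Z_j$. Hence, for each $t$,
\begin{equation}\label{collapse}
\widetilde R_n(B_nt)\toP1,\qquad R_n(t)\toP1,\qquad\frac1n\sum_j\sin^2(t^\top Y_j)\toP0 .
\end{equation}

Let $\tau_n=1/\log n$. Write $G_n=G_n'+G_n''$, where $G_n'$ and $G_n''$ are built from $Z_j\I\{\|\zeta_j\|\le\tau_n\}$ and $Z_j\I\{\|\zeta_j\|>\tau_n\}$, respectively. For each $L>0$, \eqref{maximal} (centered at the origin) and \eqref{small} give
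\[
\BE\int\sup_{\|u\|\le L\|t\|}G_n'(u)^2\,W(\mathrm dt)\le CL^2m_2\big(\tau_n^{2-\nu}+n^{1-2/\nu}\big)\to0 .
\]
Moreover, $\BE\sup_u|G_n''(u)|\le2\sqrt n\,\PP(\|\zeta_1\|>\tau_n)\le C\tau_n^{-\nu}/\sqrt n\to0$. As $B_n=O_\PP(1)$, we get $G_n(B_n\bullet)=o_\PP(1)$. From \eqref{expansion}, \eqref{collapse} and dominated convergence,
\begin{equation}\label{stableexp}
V_n(t)=(1-\varepsilon)\sqrt nJ_g(B_nt/b_n)-t^\top B_nA_{n,0}+o_\PP(1).
\end{equation}

Given the data, $V_n^P(t)+n^{-1/2}\sum_jU_jt^\top Y_j$ has second moment at most
\[
\frac2n\sum_j\sin^2(t^\top Y_j)+2\big(1-R_n(t)\big)^2\|t\|^2 .
\]
By \eqref{collapse}, the $W$-integral of this bound tends to $0$ in probability. Also, $n^{-1/2}\sum_jU_j^{(l)}Y_j=B_nA_{n,l}+o_\PP(1)$ for $l\ge1$. Since $\int tt^\top W(\mathrm dt)=(m_2/d)\Id$, we obtain
\begin{equation}\label{stableperm}
T_n^{(l)}=\frac{m_2}d\|B_nA_{n,l}\|^2+o_\PP(1),\qquad l\ge1 .
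\end{equation}

{\em Step 3: the drift.} By Taylor's formula, $|J_g(u)-\pi_q(u)|\le C\|u\|^{q+1}$ for all $u$, where $\pi_q$ is a nonzero homogeneous polynomial of degree $q$. The norm of the first term on the right of \eqref{stableexp} is therefore
\[
(1-\varepsilon)\,n^{(q+1)/2-q/\nu}\big(\|\pi_q(B_n\bullet)\|_W+o_\PP(1)\big),
\]
and $\|\pi_q(B_n\bullet)\|_W$ converges in distribution to an almost surely positive variable. If $\nu>2q/(q+1)$, it follows that $T_{n,a}\toP\infty$. If $\nu<2q/(q+1)$, then \eqref{stableperm} holds also for $l=0$. Thus $(T_n^{(0)},\ldots,T_n^{(M)})\toD(m_2/d)(Q_0,\ldots,Q_M)$, and Lemma \ref{lemexch} applies. \qed

\bigskip
{\sc Proof of Theorem \ref{thmt2}.} A vector with density $h_2$ is a standard normal vector divided by the square root of an independent standard exponential variable. Hence its norm exceeds $x$ with probability $1-(1+2/x^2)^{-d/2}\sim d/x^2$. Integration by parts and spherical symmetry give, as $x\to\infty$,
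\[
\int_{\|y\|\le x}yy^\top h_2(y)\dd y=(2+o(1))(\log x)\,\Id,\qquad\int_{\|y\|\le x}\|y\|^4h_2(y)\dd y=O(x^2).
\]
Let $x_n=\sqrt n(\log n)^{1/4}$, and let $f_n$ arise from \eqref{mix} by conditioning $h_2$ on $\{\|y\|\le x_n\}$. Since $n\int|f-f_n|\to0$, statements about convergence in probability or in distribution carry over between samples of size $n$ from $f_n$ and from $f$.

The density $f_n$ has mean $0$, sine transform $(1-\varepsilon)J_g$, and covariance matrix $\Sigma_n=\varepsilon(\log n)(\Id+o(1))$. Let $X'$ have density $f_n$, and put $Z=\Sigma_n^{-1/2}X'$. Then $Z\toP0$ and $\BE\|Z\|^4=O(x_n^2/\log^2n)=o(n)$, so \eqref{array} holds with $D=0$.

Let $\lambda_n$ be the smallest eigenvalue of $\Sigma_n$. If $\|B-\Id\|\le\delta$, then $J_Z(Bt)=0$ for $\|t\|<\rho\sqrt{\lambda_n}/(1+\delta)$. Consequently,
\begin{equation}\label{t2bound}
\Lambda_n(Z,W,\delta)\le n^{1-a\varepsilon\rho^2/(1+\delta)^2+o(1)} .
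\end{equation}
If $a\varepsilon\rho^2>1$, this tends to $0$ for small $\delta$, and (b) follows from Lemma \ref{lemblind}.

Now let $a\varepsilon\rho^2<1$. Since $\delta$ may be arbitrarily small, \eqref{upper} and \eqref{t2bound} yield $\log T_{n,a}/\log n\le1-a\varepsilon\rho^2+o_\PP(1)$. For the lower bound, let $r>\rho$. If $H(r)$ were zero, Lemma \ref{lemlower}(a) and \eqref{center} would imply that $J_g$ vanishes on $\{\|u\|\le r\}$, contrary to the definition of $\rho$. So $H(r)>0$. Furthermore, $B_n\toP\Id$ implies $s_n^2/\log n\toP\varepsilon$. Lemma \ref{lemlower}(b) now gives
\[
\frac{\log T_{n,a}}{\log n}\ge1-a\varepsilon r^2+o_\PP(1).
\]
Letting $r\downarrow\rho$ proves (a). \qed

\end{document}
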